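# Exact Large-Distance Performance of Planar Surface Codes under Matching at Fixed Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the logical error rate of planar surface codes under minimum weight perfect matching, up to a factor $1+o(1)$, when the distance $d$ grows and the fault probability $p$ is fixed below a small constant, which we do not compute. The analysis covers rotated and unrotated codes with independent faults. Measurements are either perfect or faulty with the same probability $p$.

For a square code with perfect measurements, each type of logical error has probability $(A+o(1))\sqrt d\,\lambda^d$. Here ties between logical classes are decided by a fair coin, and $A$ may depend on the parity of $d$. With $d$ noisy rounds the prefactor is $d^{3/2}$. Other tie-breaking rules change the result by at most a constant factor. Thus the customary purely exponential scaling law misses an unbounded factor.

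We expand $\lambda$ to second order in $\sqrt p$. For the unrotated code with perfect measurements, this shows that the leading-term approximation is exponentially too small and the weight enumerator union bound exponentially too large. The results follow from a local limit theorem for the signed complementary gap, proved through an exact renewal expansion.

## 1 Introduction

Choosing the size of a quantum memory requires knowing how its logical error rate depends on the code distance, at the noise level that the hardware provides. For surface codes this dependence is usually described by the fit

$$\rho_{\rm L}\approx A'\,\Lambda^{-(d+1)/2}. \tag{1}$$

It underlies resource estimates [3], and the suppression factor $\Lambda$ is a standard experimental figure of merit [4].

Analytical results mostly concern another limit, in which $d$ is fixed and $p\to0$. Forlivesi, Valentini and Chiani [1] bound the error rate of minimum weight decoding through the weight enumerator of the logical operators. For short codes they obtain the exact leading term, by counting the error patterns that several logical operators share. They identify this sharing with degeneracy, and note that the count may become too complicated for large codes. Leading terms are also studied in [5–8]. For the rotated toric code, Beverland et al. [7] place the growth rate of the leading coefficient between $2+\sqrt2$ and $\sqrt{27/2}$. Keeping only the leading term is justified in [8] when $pd^2\ll1$, a condition that fails for large codes at any fixed $p$.

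At fixed $p$, path counting gives exponential upper bounds [2], and rare-event simulation estimates the decay rate [9]. English et al. [10] solve the toric code postselected on the trivial syndrome, where the associated spin model has no disorder. Without postselection they propose ansätze. To our knowledge, no asymptotically exact formula has been proved for the error rate of a decoded surface code at fixed $p>0$.

We prove such a formula for minimum weight perfect matching (MWPM). All results assume independent, equally likely faults in each matching problem, and a sufficiently small fixed $p$. Our contributions are as follows:

- we find the failure probability up to a factor $1+o(1)$ under fair tie-breaking, for rotated and unrotated planar codes with perfect or phenomenologically noisy measurements;
- we show that $\Lambda$ exists as the limit of the ratio of error rates at distances $d$ and $d+2$, and that for square codes (1) omits a factor $\sqrt d$ per round;
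- we compute the first correction to the decay rate, which quantifies the sharing described in [1] for large codes;
- we prove that the failure probability given a fixed complementary gap tends to a logistic function of that gap. Such a law was observed numerically, for circuit noise, in [11], and derived from an assumed large deviation form in [12].

The proof follows the strategy of Ornstein–Zernike theory [13], in which a long interface is cut into irreducible pieces. Here the best logical operator depends on all faults, including distant ones, so its pieces are not independent. We handle this with a signed expansion, related to the lace expansion [14] and to Boolean cumulants [15]. The sides of the code are controlled by a comparison of Dirichlet forms, as in [16]. The last step is exponential tilting in the manner of Bahadur and Ranga Rao [17].

Section 2 describes the model and Section 3 states the results. Section 4 constructs the expansion, and Section 5 completes the proof. Section 6 compares the formula with earlier estimates.

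## 2 Preliminaries and Background

### 2.1 Decoding Graphs

MWPM treats bit flips and phase flips separately, each on its own graph [2]. Let $\Omega\subset\mathbb Z^m$ be a box whose sides contain $W_1,\dots,W_m\ge2$ points. We consider four models.

| Code | Measurements | $m$ | $F$ | $V$ |
|---|---|---|---|---|
| unrotated | perfect | 1 | $\{0\}$ | $\{\pm e_1\}$ |
| unrotated | noisy | 2 | $\{0\}$ | $\{\pm e_1,\pm e_2\}$ |
| rotated | perfect | 1 | $\{\pm e_1\}$ | $\emptyset$ |
| rotated | noisy | 2 | $\{\pm e_1\}$ | $\{\pm e_2\}$ |

The vertices $(i,x)$ with $x\in\Omega$ form *plane* $i$, for $0\le i\le d$. *Forward edges* join $(i-1,x)$ to $(i,x+f)$ with $f\in F$, and form *layer* $i$. *Lateral edges* join $(i,x)$ to $(i,x+v)$ with $v\in V$ and $0<i<d$. Planes $0$ and $d$ carry no checks and are called *free*. Put $\nu=|F|$. In the rotated case this graph has two components, distinguished by the parity of $i+x_1$, and the decoding graph is one of them.

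The $[[d^2+(d-1)^2,1,d]]$ code has $W_1=d$, and the rotated $[[d^2,1,d]]$ code has $W_1=d+1$. Other values give rectangular codes. In the noisy models, $W_2$ is the number of rounds, the last being perfect, and edges in direction $e_2$ represent measurement errors.

Each edge is *faulty* with probability $p$, independently, and *sound* otherwise. The set of faulty edges is $E$.

### 2.2 Minimum Weight Decoding

A *chain* is a set of edges, and chains are added modulo two. A chain is *closed* if every non-free vertex has even degree in it. The number of edges of a closed chain has the same parity in every layer, and accordingly we call the chain *even* or *odd*. Odd closed chains are the logical errors.

Put $w(c)=|E+c|-|E|=|c|-2|c\cap E|$.

**Definition 1 (Signed gap).** With both minima taken over closed chains,
$$\Delta=\min_{c\text{ odd}}w(c)-\min_{c\text{ even}}w(c).$$

MWPM returns a smallest chain with the syndrome of $E$. It fails if $\Delta<0$, succeeds if $\Delta>0$, and faces a tie between the two logical classes if $\Delta=0$. The complementary gap, which the decoder can compute, is $|\Delta|$. We write $\rho_{\rm F}$ for the failure probability on one decoding graph.

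Let $q=2$ if $V=\emptyset$, and $q=1$ otherwise. Counting edges layer by layer gives $\Delta\equiv d\pmod q$.

## 3 Surface Codes with Minimum Weight Decoding at Fixed Noise

Set $(a,b,\gamma)=(\frac12,\frac12,\frac34)$ for unrotated codes and $(a,b,\gamma)=(\frac13,\frac29,\frac5{12})$ for rotated codes. Define
$$\lambda_0=\sqrt{p/(ab)},\qquad \tau_0=a\lambda_0,\qquad\text{so that}\quad p/\tau_0=b\lambda_0 .$$

**Theorem 1.** There is $p_0>0$ such that, for each of the four models and each fixed $p\in(0,p_0]$, there are $\lambda,\tau\in(0,1)$ and $\sigma,H>0$ with the following property. Let $d\to\infty$ with
$$\min_i W_i/\sqrt d\to\infty,\qquad \log|\Omega|=o(d). \tag{2}$$
Then, uniformly over integers $j\equiv d \pmod q$,
$$\mathbb P(\Delta=j)=\frac{H|\Omega|}{\sqrt d}\,\lambda^d\,\tau^{-j}\left(e^{-j^2/(2\sigma^2d)}+o(1)\right). \tag{3}$$
As $p\to0$,
$$\lambda=\lambda_0\big(1+\gamma|V|\lambda_0+O(p)\big),\qquad \tau=\tau_0\big(1+O(\sqrt p)\big), \tag{4}$$
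and $H$ tends to $(2\pi)^{-1/2}$ for unrotated codes and to $q\,(24\pi)^{-1/2}$ for rotated codes.

Since $\mathbb P(\Delta<0)\le\rho_{\rm F}\le\mathbb P(\Delta\le0)$, summing (3) over $j\le0$ gives the error rate.

**Corollary 2.** Under the assumptions of Theorem 1, $\rho_{\rm F}=\Theta(|\Omega|d^{-1/2}\lambda^d)$ for every tie-breaking rule. If a fair coin chooses between tied classes, then
$$\rho_{\rm F}=(A+o(1))\,\frac{|\Omega|}{\sqrt d}\,\lambda^d,\qquad
A=\begin{cases}H\,\dfrac{1+\tau^q}{2(1-\tau^q)}&\text{if $q=1$ or $d$ is even},\\[2ex] H\,\dfrac{\tau}{1-\tau^2}&\text{otherwise}.\end{cases} \tag{5}$$

Now consider a Pauli channel with $\rho=p_{\rm X}+p_{\rm Y}+p_{\rm Z}$. Its two matching problems have fault probabilities $p_{\rm Z}+p_{\rm Y}$ and $p_{\rm X}+p_{\rm Y}$, and they are correlated. Let $\rho_{\rm L}$ be the probability that at least one of them fails.

**Corollary 3.** There is $\rho_0>0$ such that, for square codes with perfect measurements and any fixed Pauli channel with $0<\rho\le\rho_0$, the rate $\rho_{\rm L}$ is asymptotic to the sum of the two failure probabilities. In particular, on the depolarizing channel with fair tie-breaking, $\rho_{\rm L}=(2A+o(1))\sqrt d\,\lambda^d$ with $p=2\rho/3$.

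Corollary 3 is proved in the Appendix.

## 4 The Gap Distribution from a Renewal Expansion

Put $\varepsilon=\sqrt p$, and assume throughout that $p$ is small. Until Section 5.2, the letter $C$ and all implied constants are independent of $p$, $d$ and $\Omega$.

### 4.1 The Expansion

Paths are self-avoiding and meet the free planes only at their endpoints. A *crossing* is a path from plane $0$ to plane $d$. A *double crossing* is the union of two edge-disjoint crossings. A *loop* is a cycle avoiding the free planes, or a path with both endpoints, possibly equal, in the same free plane. Every even closed chain is an edge-disjoint union of loops and double crossings.

An *end* is a free plane or a non-free vertex. Let $u,v$ be ends in planes $i<i'$. Their *slab* $[i,i')$ consists of layers $i+1,\dots,i'$ and the lateral edges of planes $i,\dots,i'-1$. Its length is $n=i'-i$. Consecutive slabs are edge-disjoint.

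A *link* from $u$ to $v$ is a chain in the slab with an odd number of edges in each layer of the slab, whose non-free vertices of odd degree are exactly those of $u,v$ that are vertices. Every link contains a path from $u$ to $v$, and this path is itself a link.

Give the edges independent uniform labels $\xi\in(0,1)$. Order chains by $w$ first and by label sum second. Let $c^1$ be the least link and $c^0$ the least even closed chain in the slab. Both are almost surely unique. Put $\Delta_{uv}=w(c^1)-w(c^0)$, which equals $\Delta$ when both ends are free.

Let $P_{uv}$ be the link of least label sum contained in $c^1$. It is a path. Since $c^1\setminus P_{uv}$ is even and closed,
$$\Delta_{uv}\ge w(P_{uv}). \tag{6}$$

**Definition 2 (Marks).** Let $P$ be a path from $u$ to $v$ in $[i,i')$. A vertex in plane $l$, with $i<l<i'$, is a *mark* of $P$ if $P$ has exactly one edge in layer $l$, this edge is faulty and leads to that vertex, and the next edge is sound. The path is *proper* if its first edge is sound whenever $u$ is a vertex, and its last edge is faulty and alone in its layer whenever $v$ is a vertex. Its *excess* is $X(P)=|P|-n$.

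Cutting a proper path at a mark gives two proper paths. Conversely, two consecutive proper paths join into a proper path, whose marks are theirs together with the junction.

Let $Y$ be a set of vertices in distinct planes strictly between $u$ and $v$. For an indeterminate $s$, define
$$\Phi(u,Y,v)=s^{\Delta_{uv}}\,\mathbf 1[P_{uv}\text{ is proper with mark set }Y],$$
with $\Phi=0$ if there is no link. A subset $S\subseteq Y$ cuts $(u,Y,v)$ into consecutive pieces. Let $\Phi_S$ be the product of $\Phi$ over these pieces, and put
$$\Psi(u,Y,v)=\sum_{S\subseteq Y}(-1)^{|S|}\Phi_S .$$
The product of $\Psi$ over the pieces of $S$ is $\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\Phi_{S'}$. Hence
$$\Phi(u,Y,v)=\sum_{S\subseteq Y}\ \prod_{\text{pieces of }S}\Psi. \tag{7}$$

For a *step* $z=(y,n,j)\in\mathbb Z^{m+2}$ with $n\ge1$, define
$$K_\Omega(x,z)=\lambda_0^{-n}\tau_0^{\,j}\,[s^j]\sum_Y\mathbb E\,\Psi\big((i,x),Y,(i+n,x+y)\big).$$
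It is zero unless $x,x+y\in\Omega$. In the rotated case we work in the component containing the given vertex, so the definition does not depend on $i$.

With $z=(n,j)$, define $I_\Omega(x,z)$ in the same way for the slab from plane $0$ to $(n,x)$, and $J_\Omega(x,z)$ for the slab from $(d-n,x)$ to plane $d$. Define $N_\Omega(d,j)$ likewise for two free ends. We write $|z|$ for the $\ell^1$ norm.

Disjoint slabs are independent. Taking expectations in (7) and summing over $Y$ therefore gives the exact identity
$$\lambda_0^{-d}\tau_0^{\,j}\,\mathbb P(\Delta=j)=N_\Omega(d,j)+\sum I_\Omega(x_0,z_0)\prod_{i=1}^{l}K_\Omega(x_{i-1},z_i)\;J_\Omega(x_l,z_{l+1}). \tag{8}$$
The sum runs over $l\ge0$ and all sequences with $x_i=x_{i-1}+y_i$, $\sum n_i=d$ and $\sum j_i=j$, such that $(n_0,x_0)$ belongs to the decoding graph.

### 4.2 Cancellation via Competing Operators

Fix the faults and a proper path $P$ from $u$ to $v$, with mark set $Y$ and $k=|Y|$.

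**Definition 3 (Threats).** A loop or double crossing $\omega$ in the slab is a *threat* if $w(\omega)<0$ or $w(P+\omega)\le w(P)$. It *straddles* a mark if it has edges in both slabs obtained by cutting at that mark. Let $\Gamma$ be the connected component containing $P$ of the union of $P$ and all threatening loops. A mark is *safe* if no threatening loop in $\Gamma$ straddles it.

In Lemmas 4–6 we assume that no double crossing is a threat. This is automatic unless both ends are free.

**Lemma 4.** Let $u',v'\in Y\cup\{u,v\}$, in left-to-right order, and let $P'$ be the part of $P$ between them. Let $\mathcal V$ be the binary span of the threatening loops contained both in $\Gamma$ and in the slab of $u',v'$. Then $\Delta_{u'v'}$ and $P_{u'v'}$ are unchanged if the two minimizations are restricted to $P'+\mathcal V$ and $\mathcal V$.

*Proof.* Let $c^0,c^1$ be the minimizers for $u',v'$. A loop or double crossing contained in either has $w<0$, since otherwise deleting it would improve the chain. Next decompose $c^1+P'$ into loops and double crossings. On each part $\omega$, the chains $c^1$ and $P$ are complementary, so
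$$w(P+\omega)-w(P)=w(c^1)-w(c^1+\omega)\le0 .$$
Thus $c^0$ and $c^1+P'$ are edge-disjoint unions of threatening loops. Each such loop lies in $\Gamma$ or shares no vertex with it.

It follows that $c^0\cap\Gamma\in\mathcal V$ and $c^1\cap\Gamma\in P'+\mathcal V$, and that the parts outside $\Gamma$ are even and closed. The inside and outside parts can be replaced independently. So the inside parts are the restricted minimizers, and the outside parts coincide and cancel in $\Delta_{u'v'}$.

It remains to show that $P_{u'v'}\subseteq\Gamma$. If one end is a vertex, this follows from connectedness. Otherwise, a crossing in $c^1\setminus\Gamma=c^0\setminus\Gamma$ would extend to a double crossing inside the even chain $c^0$, and that would be a threat. ∎

**Lemma 5.** If some mark is safe, then $\Psi(u,Y,v)=0$.

*Proof.* Let $y$ be safe, and take $u',v'$ on opposite sides of it. The space $\mathcal V$ is the direct sum of the corresponding spaces for $(u',y)$ and $(y,v')$. By Lemma 4, $\Delta_{u'v'}=\Delta_{u'y}+\Delta_{yv'}$, and the restricted least link is the union $c_-\cup c_+$ of those of the two sides.

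The chain $(c_-\cup c_+)\setminus P_{u'v'}$ decomposes into threatening loops in $\Gamma$, and none of them straddles $y$. Hence the left and right parts of $P_{u'v'}$ are links inside $c_-$ and $c_+$. Minimality of the label sum gives $P_{u'v'}=P_{u'y}\cup P_{yv'}$.

Therefore $\Phi_S=\Phi_{S\cup\{y\}}$ whenever $y\notin S$, and the terms of $\Psi$ cancel in pairs. ∎

We next show that making every mark unsafe is expensive. A set $U\subseteq E\setminus P$ is *attached* if $U\cup P$ lies in a connected subgraph with at most $5|P|+8|U|$ edges. Let $h=h(P)$ be the largest size of an attached set. It depends only on faults outside $P$.

Call a path *tight* if its excess is $0$ and at least one end is a vertex, or if its excess is $1$ and both ends are vertices. In the second case it has one lateral edge, in a coordinate that forward edges do not change. So a tight path is a shortest link, and every other shortest link with the same ends is a tight path. Whether a tight path is proper, and where its marks are, depends only on its ends and its set of faulty edges.

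**Lemma 6.**

(a) If no mark is safe, then $k\le8(X(P)+h)$.

(b) Every vertex of $\Gamma$ is within distance $3|P|+4h$ of every vertex of $P$.

(c) If $P$ is tight and $h=0$, then all marks are safe, $\Delta_{uv}=w(P)$, and $P_{uv}$ is tight with the same faulty edges as $P$.

*Proof.* The *range* of a chain $B$ is the smallest interval of planes containing it. Let $n[B]$ be the number of layers in this range and $P[B]$ the set of edges of $P$ within it. Put
$$X[B]=|P[B]|-n[B]\ge0,\qquad U(B)=(B\cap E)\setminus P.$$

We first claim that every threat $\omega$, including a double crossing, satisfies
$$k(\omega)\le X[\omega]+|U(\omega)|,\qquad |\omega|\le2|P[\omega]|+2|U(\omega)|, \tag{9}$$
where $k(\omega)$ is the number of marks it straddles. Note that $|\omega|\ge2n[\omega]$.

Suppose $w(P+\omega)\le w(P)$. Then at least half of $\omega$ lies in $E+P$. Each straddled mark is preceded by a faulty edge of $P[\omega]$, and that edge is not in $E+P$. So
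$$|\omega|/2\le|U(\omega)|+|P[\omega]|-k(\omega).$$
Suppose instead $w(\omega)<0$. Each straddled mark, except possibly one in the last plane of the range, is followed by a sound edge of $P[\omega]$. So
$$|\omega|/2<|U(\omega)|+|P[\omega]|-\max(k(\omega)-1,0).$$
Both cases give (9), the second by integrality.

Any threatening loop in $\Gamma$ is the last member of a shortest sequence of threatening loops $\omega_1,\dots,\omega_l$ in which $\omega_1$ meets $P$ and consecutive loops meet. Call the union $B$ of such a sequence a *tentacle*. Nonconsecutive loops are disjoint, so $\sum_i|U(\omega_i)|\le2|U(B)|$. For $i\ge2$ the loop $\omega_i$ avoids $P$, so $|\omega_i|\le2|U(\omega_i)|$. With (9),
$$|B|\le2|P[B]|+4|U(B)|. \tag{10}$$
Thus $U(B)$ is attached, and (b) follows.

For (a), choose for each mark a tentacle whose last loop straddles it. By (9), such a tentacle has $X[B]+|U(B)|\ge1$. The range of $\omega_1$ contains at most $k(\omega_1)+2$ marks. Each later loop adds at most $|U(\omega_i)|$ planes to the range, and a plane holds at most one mark. The number of marks in the range of $B$ is therefore at most
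$$X[B]+2|U(B)|+2\le4\big(X[B]+|U(B)|\big).$$

Keep a minimal subfamily of tentacles whose ranges cover all marks. No plane lies in three of these ranges, because among three intervals with a common point one is covered by the other two. Let $U$ be the union of the sets $U(B)$ over the subfamily. Summing the last bound gives $k\le8(X(P)+|U|)$. Summing (10) shows that $P$ and these tentacles have at most $5|P|+8|U|$ edges. So $U$ is attached, which proves (a).

For (c), $h=0$ implies $\Gamma\cap E\subseteq P$. Every even closed chain $c\subseteq\Gamma$ then satisfies
$$w(c)\ge|P+c|-|P|\ge0,\qquad w(P+c)\ge|P+c|-2|P\cap E|\ge w(P).$$
If $w(P+c)=w(P)$, then $P+c$ is tight and contains $P\cap E$. In that case $c$ has no edge in the layer preceding a mark. So no threatening loop in $\Gamma$ straddles a mark, and the other claims follow from Lemma 4. ∎

### 4.3 Bounds on the Kernels

A *coloured path* is a path with each edge declared sound or faulty. If it spans $n$ layers and has faulty set $D$, its weight is
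$$\mu(P)=\lambda_0^{-n}\tau_0^{\,w(P)}p^{|D|}=a^{|P|-|D|}\,b^{|D|}\,\lambda_0^{X(P)} .$$

**Lemma 7.**

(a) Consider the coloured paths of all lengths with a given first (or last) vertex, $k$ marks and excess $X$. For these, $\sum\mu(P)e^{|P|/4}\le C^{1+k+X}\varepsilon^X$.

(b) For every path $P$ and every $l\ge0$, $\mathbb P(h(P)\ge l)\le e^{|P|/10}(Cp)^l$.

*Proof.* (a) Call an edge *regular* if it is a forward edge and is alone in its layer. At most $3X/2$ edges are irregular. Split the regular edges into maximal consecutive runs of one colour. Every change from faulty to sound between consecutive regular edges is a mark, so there are at most $2k+3X+2$ runs. Since $\nu a,\nu b\le\frac23$ and $\frac23e^{1/4}<1$, the sum over the choices of one run is bounded. So is the sum over the choices of one irregular edge. The remaining factor is $\lambda_0^X\le(C\varepsilon)^X$.

(b) An attached set of size $l$ is covered by a walk of length at most $10|P|+16l$ from a fixed vertex of $P$. List its edges in order of first traversal. The distances between their successive starting points sum to at most the length of the walk. As $\sum_{x'}e^{-\operatorname{dist}(x,x')/100}\le C$, there are at most $e^{(10|P|+16l)/100}C^l$ such lists. Each consists of faults with probability $p^l$. Summing over sizes at least $l$ proves the bound. ∎

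Define
$$K^+_\Omega(x,z)=\lambda_0^{-n}\tau_0^{\,j}\sum_Dp^{|D|}.$$
The sum is over the *distinct* faulty sets $D$ of proper, tight, mark-free coloured paths with the given ends and $w=j$. A pattern shared by several paths is counted once. Define $I^+_\Omega$ and $J^+_\Omega$ in the same way. Let $r(x)$ be the $\ell^1$ distance from $x$ to $\mathbb Z^m\setminus\Omega$.

**Proposition 8.** Let $\delta=1/40$.

(i) The kernels $K^+_\Omega,I^+_\Omega,J^+_\Omega$ are nonnegative, nondecreasing in $\Omega$, and at most $Ce^{-\delta|z|}$. Moreover,
$$|K_\Omega-K_\Omega^+|\le C\varepsilon^2e^{-\delta|z|},\qquad |I_\Omega-I_\Omega^+|+|J_\Omega-J_\Omega^+|\le C\varepsilon e^{-\delta|z|}.$$

(ii) As $\Omega\uparrow\mathbb Z^m$, each of these six kernels has a limit independent of $x$, denoted without the subscript. For $x\in\Omega$, the kernel differs from its limit by at most $Ce^{-\delta r(x)-\delta|z|}$. The limit $K$ is invariant under $y\mapsto-y$.

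(iii) $|N_\Omega(d,j)|\le C|\Omega|^3e^{-\delta(d+|j|)}$.

*Proof.* Discard every $Y$ with $\Psi(u,Y,v)=0$, and expand the remaining sums $\Psi$. A nonzero term $\Phi_S=s^j$ yields, by concatenation, a proper path $P$ with mark set $Y$. Each path arises from at most $2^k$ terms. By (6), $j\ge w(P)$. Since $\tau_0e^\delta\le1$, this gives
$$\tau_0^{\,j}e^{\delta|z|}\le\tau_0^{\,w(P)}e^{3\delta|P|}.$$
The colouring of $P$ has probability at most $p^{|D|}$ and is independent of $h(P)$.

(i) Lemmas 5 and 6(a) give $k\le8(X+h)$ for every remaining term. By Lemma 7, the terms with excess $X$ and $h=l$, weighted by $e^{\delta|z|}$, contribute in absolute value at most
$$\sum_{k\le8(X+l)}2^kC^{1+k+X}\varepsilon^X(Cp)^l\le C'(C'\varepsilon)^{X+2l}. \tag{11}$$

Call a term *main* if $Y=\emptyset$, the path $P_{uv}$ is tight, and $\Delta_{uv}=w(P_{uv})$. By Lemmas 5 and 6(c), every other remaining term has $h\ge1$ or a path that is not tight. This means $X+2h\ge2$ for $K_\Omega$, and $X+2h\ge1$ for $I_\Omega$ and $J_\Omega$. By (11), these terms are within the stated errors.

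The main terms with faulty set $D$ have total probability at most $p^{|D|}$. For a lower bound, fix one tight path $P$ realizing $D$. By Lemma 6(c), a main term with faulty set $D$ occurs whenever $P\cap E=D$ and $h(P)=0$. This event has probability at least $p^{|D|}(1-Cp\,e^{|P|/10})$. Summing with Lemma 7(a) gives the stated errors, and also bounds the positive kernels. Their monotonicity in $\Omega$ is immediate.

(ii) Use the same faults and labels in boxes $\Omega\subset\Omega'$, and compute $\Gamma$ and $h$ in $\Omega'$. Suppose that some proper path with ends $u,v$ and mark set $Y$ has its $\Gamma$ inside the smaller box. Then Lemma 4 shows that $\Psi(u,Y,v)$ is the same for both boxes.

Hence, by Lemma 6(b), every term contributing to the difference has $3|P|+4h\ge r(x)$. We may therefore insert the factor $e^{\delta(3|P|+4h-r(x))}\ge1$ in the derivation of (11). The sum still converges, because $6\delta+\frac1{10}=\frac14$. For the positive kernels, the difference involves only paths with $|P|\ge r(x)$.

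This proves the Cauchy property and the stated rate. The limits inherit the symmetries of the lattice.

(iii) Let $h^*$ be the maximum of $h$ and of $|U(\omega)|$ over double crossings with $|\omega|\le2|P|+2|U(\omega)|$. A threatening double crossing straddles all marks, so (9) gives $k\le X+h^*$ if there is one. Otherwise Lemmas 5 and 6(a) apply. In both cases $k\le8(X+h^*)$.

The count in Lemma 7(b), with two starting points in plane $0$, gives $\mathbb P(h^*\ge l)\le2|\Omega|^2e^{|P|/10}(Cp)^l$. Now use (11) and sum over the starting point of $P$. ∎

### 4.4 Closed Form for the Leading Terms

Let $\kappa(\alpha,\beta)=\sum_zK(z)e^{\alpha n+\beta j}$, which is analytic in a fixed neighbourhood of the origin. Put
$$\mathcal A=(1-ae^{\alpha+\beta})^{-\nu}-1,\qquad \mathcal B=\frac{\nu be^{\alpha-\beta}}{1-\nu be^{\alpha-\beta}} .$$
The series $\mathcal B$ enumerates nonempty faulty forward runs. The series $\mathcal A$ enumerates nonempty sound forward runs by length and endpoint only, since their route does not affect $D$.

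The paths in $K^+$ are of three kinds.

1. A sound run is followed by a faulty run. These contribute $\mathcal{AB}$.
2. The sound part contains one lateral edge and any number of forward edges. These contribute $|V|a\lambda_0e^{\beta}(1+\mathcal A)\mathcal B$.
3. There is a sound run, an optional faulty run, a faulty lateral edge, an optional sound run, and a faulty run. These contribute $|V|b\lambda_0e^{-\beta}\mathcal A(1+\mathcal B)(1+\mathcal A)\mathcal B$.

By Proposition 8, uniformly in a fixed complex neighbourhood of the origin,
$$\kappa=\mathcal{AB}+|V|\lambda_0(1+\mathcal A)\mathcal B\big[ae^\beta+be^{-\beta}\mathcal A(1+\mathcal B)\big]+O(p). \tag{12}$$
At the origin we have the following values.

| | $\mathcal A$ | $\mathcal B$ | $\partial_\alpha(\mathcal{AB})$ | $\partial_\beta(\mathcal{AB})$ | $\partial_\beta^2(\mathcal{AB})$ |
|---|---|---|---|---|---|
| unrotated | $1$ | $1$ | $4$ | $0$ | $4$ |
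| rotated | $5/4$ | $4/5$ | $18/5$ | $0$ | $27/10$ |

Thus the origin is a nondegenerate solution of $\mathcal{AB}=1$, $\partial_\beta(\mathcal{AB})=0$. By the inverse function theorem, there is a real pair $(\alpha_*,\beta_*)=O(\varepsilon)$ at which $\kappa=1$ and $\partial_\beta\kappa=0$. Define
$$\lambda=\lambda_0e^{-\alpha_*},\qquad\tau=\tau_0e^{\beta_*}.$$
At the origin, the middle term of (12) is $3|V|\lambda_0$ for unrotated codes and $\frac32|V|\lambda_0$ for rotated codes. Dividing by $4$ and $18/5$ gives $-\alpha_*=\gamma|V|\lambda_0+O(p)$, which proves (4).

From now on, all kernels are multiplied by $e^{\alpha_*n+\beta_*j}$. Identity (8) then holds with $\lambda,\tau$ in place of $\lambda_0,\tau_0$, and Proposition 8 holds with a smaller $\delta$. We have
$$\sum K=1,\qquad\sum jK=0,\qquad\bar n:=\sum nK>0,\qquad\sigma^2:=\bar n^{-1}\sum j^2K>0 .$$

For $I^+$, the pattern is an optional sound run from the free plane, followed by a faulty run. For $J^+$, it is a sound run followed by an optional faulty run. Hence, with $\mathcal A,\mathcal B$ evaluated at the origin,
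$$\sum I=\frac{\mathcal B}{1-a}+O(\varepsilon),\qquad\sum J=\frac a{1-a}+\mathcal{AB}+O(\varepsilon).$$
Finally set
$$H=\frac{q\,(\sum I)(\sum J)}{\nu\,\bar n\,\sigma\sqrt{2\pi}}. \tag{13}$$
The table shows that $H$ is positive and has the limits stated in Theorem 1.

## 5 Spatial and Temporal Boundaries

The kernels differ from their limits near the sides of the code and near the first and last rounds. We must exclude the possibility that failures concentrate there.

### 5.1 A Contraction Bound

Define an operator on $\ell^2(\Omega)$ and a scalar function by
$$\big(\mathbf K(\zeta,\theta)g\big)(x)=\sum_zK_\Omega(x,z)\,\zeta^ne^{\mathrm ij\theta}g(x+y),\qquad \hat K(\zeta,\theta)=\sum_zK(z)\,\zeta^ne^{\mathrm ij\theta}.$$
Define $\hat I$ and $\hat J$ in the same way as $\hat K$.

**Lemma 9.** For $|\zeta|=1$, both $\|\mathbf K\|$ and $|\hat K|$ are at most $1-C^{-1}\varepsilon\sin^2\theta$. Moreover, $|\hat K|<1$ unless $(\zeta,e^{\mathrm i\theta})=(1,1)$, or $q=2$ and $(\zeta,e^{\mathrm i\theta})=(-1,-1)$.

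*Proof.* Let $G\subset\mathbb Z^{m+2}$ be the group generated by the vectors $(f,1,\pm1)$ with $f\in F$ and $(v,0,1)$ with $v\in V$. It contains $(0,0,2)$ and every $(2e_i,0,0)$. The graph is bipartite, so $\Delta_{uv}\equiv|P_{uv}|\pmod2$ when both ends are vertices. Hence $K$ and $K^+$ are supported on $G$.

Let $\mathcal S$ be the finite set of steps with $K^+(z)>0$ and $n\le3$. Its differences generate $G$. Indeed, start with a sound forward edge followed by a faulty one. One can insert a further sound forward edge, a faulty forward edge, or a sound lateral edge.

There is an absolute constant $c_0>0$ such that
$$K^+_\Omega(x,z)\ge c_0\varepsilon\qquad\text{whenever }z\in\mathcal S\text{ and }x,x+y\in\Omega. \tag{14}$$
This holds because the forward displacements of a path can be reordered so that it stays in a box of width at least two.

Take unit vectors $g_1,g_2\in\ell^2(\Omega)$, extended by zero. The operators $(T_zg)(x)=\zeta^ne^{\mathrm ij\theta}g(x+y)$ form a unitary representation of $G$ on $\ell^2(\mathbb Z^m)$. Put
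$$\mathcal D=\sum_{z\in\mathcal S}\|g_1-T_zg_2\|^2 .$$
Each $z\in G$ is a sum of $O(|z|)$ differences of elements of $\mathcal S$. By the triangle inequality,
$$\|g_i-T_zg_{i'}\|^2\le C(1+|z|)^2\,\mathcal D\qquad(z\in G,\ \ i,i'\in\{1,2\}). \tag{15}$$

Taking $z=(0,0,2)$ gives $\sin^2\theta\le C\mathcal D$. Next, every $x$ with $r(x)\le l$ is moved outside $\Omega$ by one of the translations $\pm2le_i$. So (15) bounds $\sum_{r(x)\le l}|g_i(x)|^2$ by $Cl^2\mathcal D$, and therefore
$$\sum_xe^{-\delta r(x)/4}|g_i(x)|^2\le C\mathcal D. \tag{16}$$

Write $R=K-K^+$ and $R_\Omega=K_\Omega-K_\Omega^+$. We split $\operatorname{Re}\langle g_1,\mathbf Kg_2\rangle$ according to
$$K_\Omega=K^+_\Omega+R+(R_\Omega-R),$$
and use $\operatorname{Re}\langle g_1,T_zg_2\rangle=1-\frac12\|g_1-T_zg_2\|^2$.

For the first part, separate the constant $c_0\varepsilon$ given by (14) for each $z\in\mathcal S$. Bound the rest by Cauchy–Schwarz, using $0\le K^+_\Omega\le K^+$. The contribution is at most $\sum K^+-\frac12c_0\varepsilon\mathcal D$.

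By (15) and Proposition 8(i), the second part contributes at most $\sum R+C\varepsilon^2\mathcal D$.

For the third part, Proposition 8 and $r(x+y)\le r(x)+|z|$ give
$$|R_\Omega-R|\le C\min\big(\varepsilon^2,e^{-\delta r(x)}\big)e^{-\delta|z|}\le C\varepsilon^{3/2}e^{-\delta(r(x)+r(x+y))/8}e^{-\delta|z|/2}.$$
By (16), this part contributes at most $C\varepsilon^{3/2}\mathcal D$.

Since $\sum K^++\sum R=1$, the total is at most $1-\frac14c_0\varepsilon\mathcal D$ for small $p$. This proves the operator bound.

For $\hat K$, repeat the argument with $g_1,g_2$ complex numbers of modulus one and $T_z=\zeta^ne^{\mathrm ij\theta}$. There is no boundary part. If $|\hat K|=1$, then $\mathcal D=0$ for some $g_1,g_2$, so $T_z=1$ on $G$. Evaluating on the generators leaves only the stated cases. ∎

### 5.2 Reduction to the Infinite Cross-Section

Now fix $p$. Constants may depend on it, and $\eta>0$ denotes a sufficiently small constant. Write
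$$(1-\mathbf K)^{-1}=\sum_n\mathbf Z_n(\theta)\zeta^n,\qquad(1-\hat K)^{-1}=\sum_nZ_n(\theta)\zeta^n .$$
We claim that
$$\|\mathbf Z_n(\theta)\|,\ |Z_n(\theta)|\le e^{-\eta n\sin^2\theta}. \tag{17}$$

The operator $\mathbf K$ is analytic and Lipschitz in $\zeta$ on a disc of radius greater than one, uniformly in $\Omega$ and $\theta$, and it vanishes at $\zeta=0$. By Lemma 9 and the Schwarz lemma, $\|\mathbf K\|<1$ for $|\zeta|<e^{\eta\sin^2\theta}$. On this disc,
$$\mathbf M=(1+\mathbf K)(1-\mathbf K)^{-1}=1+2\sum_{n\ge1}\mathbf Z_n\zeta^n$$
has positive Hermitian part. On a circle of radius $\varrho$, that Hermitian part has mean $1$ and $n$th Fourier coefficient $\varrho^n\mathbf Z_n$. Cauchy–Schwarz gives $\varrho^n\|\mathbf Z_n\|\le1$, as in Carathéodory's inequality. The scalar case is identical, and (17) follows.

By (2), we can choose $L$ with $L/\sqrt d\to\infty$ and $L/\min W_i\to0$. Take a smooth cutoff $\phi:\mathbb Z^m\to[0,1]$ that vanishes where $r\le L$, equals one where $r\ge2L$, and satisfies
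$$|\phi(x+y)+\phi(x-y)-2\phi(x)|\le C|y|^2L^{-2}.$$

Consider the coefficient of $\zeta^n$ in $(\mathbf K-\hat K)\phi$. Replacing $K_\Omega$ by $K$ costs a term exponentially small in $L$, because $\phi(x+y)\ne0$ implies $r(x)+|z|\ge L$. By the symmetry of $K$, what remains involves only second differences of $\phi$. So this coefficient has norm at most $Ce^{-\delta n/2}L^{-2}|\Omega|^{1/2}$.

Combining (17) with the identity
$$(1-\mathbf K)^{-1}\phi-(1-\hat K)^{-1}\phi=(1-\mathbf K)^{-1}(\mathbf K-\hat K)\phi\,(1-\hat K)^{-1},$$
we obtain, for $n\le d$,
$$\|\mathbf Z_n\phi-Z_n\phi\|\le CdL^{-2}|\Omega|^{1/2}e^{-\eta n\sin^2\theta}. \tag{18}$$

Only $o(|\Omega|)$ points of $\Omega$ have $r(x)<2L$. Proposition 8 therefore gives
$$\|J_\Omega(\cdot,z)-J(z)\phi\|=o(|\Omega|^{1/2})\,e^{-\delta|z|},\qquad\|I_\Omega(\cdot,z)\|\le C|\Omega|^{1/2}e^{-\delta|z|},$$
$$\sum_xI_\Omega(x,z)\phi(x)=\frac{|\Omega|}\nu\Big(I(z)+o(1)e^{-\delta|z|}\Big).$$
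The last sum is over those $x$ for which $(n,x)$ belongs to the decoding graph.

Insert these estimates, together with (17) and (18), in the Fourier transform of (8). The term $N_\Omega$ is exponentially small, by (2) and Proposition 8(iii). Uniformly in $\theta$,
$$\lambda^{-d}\,\mathbb E\big[(\tau e^{\mathrm i\theta})^\Delta\big]=\frac{|\Omega|}\nu\Big(Q_d(\theta)+o(1)e^{-\eta d\sin^2\theta}\Big),\qquad Q_d(\theta)=[\zeta^d]\frac{\hat I\hat J}{1-\hat K}. \tag{19}$$

### 5.3 Proof of Theorem 1

At $\theta=0$, Lemma 9 shows that the only zero of $1-\hat K$ in the closed unit disc is $\zeta=1$. It is simple, because $\bar n>0$. For small $\theta$ there is therefore exactly one zero $\zeta(\theta)$ in a fixed, slightly larger disc. Since $\sum jK=0$,
$$\log\zeta(\theta)=\tfrac12\sigma^2\theta^2+O(\theta^3).$$
Taking the residue at this zero gives
$$Q_d(\theta)=\Big(\bar n^{-1}\big(\textstyle\sum I\big)\big(\sum J\big)+O(\theta)\Big)\zeta(\theta)^{-d}+O(e^{-\eta d}).$$
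For the remaining $\theta\in[-\pi/q,\pi/q]$, Lemma 9 excludes zeros in the closed unit disc. By compactness, $Q_d(\theta)=O(e^{-\eta d})$ there.

Since $\Delta\equiv d\pmod q$, Fourier inversion gives, for $j\equiv d\pmod q$,
$$\tau^j\,\mathbb P(\Delta=j)=\frac q{2\pi}\int_{-\pi/q}^{\pi/q}\mathbb E\big[(\tau e^{\mathrm i\theta})^\Delta\big]e^{-\mathrm ij\theta}\,\mathrm d\theta .$$
The error term in (19) contributes $o(|\Omega|d^{-1/2}\lambda^d)$. In the main term, substitute $\theta=\theta'/\sqrt d$. By dominated convergence, $Q_d(\theta'/\sqrt d)$ converges in $L^1$ to $\bar n^{-1}(\sum I)(\sum J)e^{-\sigma^2\theta'^2/2}$. This gives (3), uniformly in $j$, with the constant (13). The expansions in $p$ were established in Section 4.4. ∎

## 6 Comparison with Earlier Estimates

In this section $p$ is small and fixed, codes are square, noisy models use $d$ rounds, and ties are broken fairly.

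*1) The suppression factor.* By (5), $\rho_{\rm F}(d)/\rho_{\rm F}(d+2)$ converges to $\Lambda=\lambda^{-2}$. Equation (4) gives the following expansions.

| Model | Prefactor | $1/\Lambda$ |
|---|---|---|
| unrotated, perfect | $d^{1/2}$ | $4p\,(1+6\sqrt p+O(p))$ |
| unrotated, noisy | $d^{3/2}$ | $4p\,(1+12\sqrt p+O(p))$ |
| rotated, perfect | $d^{1/2}$ | $\frac{27}2p\,(1+O(p))$ |
| rotated, noisy | $d^{3/2}$ | $\frac{27}2p\,(1+5\sqrt{3p/2}+O(p))$ |

No choice of constants makes (1) accurate within a bounded factor, even after dividing by the number of rounds. The number $27/2$ appeared as an upper bound in the low-noise count of [7]. A factor $\sqrt d$ is also visible in the count of errors on straight paths [8].

*2) Leading terms, enumerators and degeneracy.* Consider the unrotated code on the phase flip channel. By the counts $L_d=2d$ and $L_{d+1}=4d(d-1)$ of [1], the leading term in $p$ is $(2\sqrt p)^de^{o(d)}$. The true rate is larger by the factor $\exp[(3\sqrt p+O(p))d]$.

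The union bound adds, over all logical operators, the probability that at least half of their edges are faulty. Put $z_p=2\sqrt{p(1-p)}$. An operator of weight $l\le2d$ contributes $z_p^{\,l}e^{-o(d)}$. Keep only crossings that start in the middle row and use one edge per layer and at most one lateral edge per plane. These already contribute $[z_p(1+2z_p)]^de^{-o(d)}$, since the corresponding random walk stays in the code with probability tending to one. Thus the three bases of the exponential are:

| Leading term | Exact | Union bound, at least |
|---|---|---|
| $2\sqrt p$ | $2\sqrt p\,(1+3\sqrt p+O(p))$ | $2\sqrt p\,(1+4\sqrt p+O(p))$ |

The difference between $3$ and $4$ is the sharing described in [1]. A sound lateral edge can slide along a fault-free stretch, which changes the logical operator but not the error pattern.

*3) Even and odd distances.* When $q=1$, (5) gives $\rho_{\rm F}(d+1)/\rho_{\rm F}(d)\to\lambda$. Passing from an odd distance to the next even one therefore gains as much as the following step, although it does not increase the number of errors that are guaranteed to be corrected.

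*4) Calibration of the complementary gap.* For fixed $g\ge1$ and $d\equiv g\pmod q$, (3) gives
$$\mathbb P\big(\text{failure}\,\big|\,|\Delta|=g\big)\longrightarrow\frac1{1+\tau^{-2g}} .$$
Comparing only the two best corrections would suggest $p/(1-p)$ in place of $\tau^2$. For rotated codes, $\tau^2=\frac32p\,(1+O(\sqrt p))$. So the gap overstates the decoder's confidence, and one rescaling calibrates it in the limit. This agrees qualitatively with the rescaling used for circuit noise in [11].

## 7 Conclusions

For sufficiently small fixed noise, we have obtained the exact large-distance asymptotics of the MWPM failure probability on planar surface codes. It is an exponential in $d$, multiplied by the size of the cross-section and divided by $\sqrt d$. Error patterns shared by several logical operators change the decay rate itself, and the renewal expansion accounts for them to all orders.

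The proof gives no numerical value for $p_0$ and no rate for the $o(1)$ term, so it does not certify the formula at the parameters of present devices. Extending it to the whole range below threshold, to circuit-level noise, and to maximum likelihood decoding remains open.

## Appendix

We prove Corollary 3. Let $p$ be the larger of the two fault probabilities, so that $\rho\le2p$. It suffices to show that both matchings fail with probability $o(\lambda^d)$, where $\lambda=\lambda(p)\ge\sqrt p$.

If both fail, (6) provides a crossing $P$ in the graph with fault probability $p$ and a crossing $P'$ in the other graph. Their faulty sets satisfy $|D|\ge|P|/2$ and $|D'|\ge|P'|/2$. Identify edges with qubits, and put $M=|D\cup D'|$.

Both paths have length at most $2M$. So such a pair exists with a given $M$ with probability at most $(d+1)^2(Cp)^M$. For any fixed $\eta>0$ and sufficiently small $p$, the cases $M\ge(\frac12+\eta)d$ therefore contribute $o(\lambda^d)$. Below we use the fact that the rows of forward edges of one graph are the layers of the other.

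*Unrotated codes.* Let $X,X'$ be the two excesses. The path $P$ uses at most $X+1$ rows, and lateral edges are lateral in both graphs. Hence $|P\cap P'|\le X+X'+1$. This gives
$$M\ge d-\tfrac12(X+X')-1,\qquad\text{while also}\qquad M\ge\tfrac12d+\tfrac14(X+X').$$
Thus $M\ge(2d-1)/3$, and the bound above applies.

*Rotated codes.* Suppose $M<(\frac12+\eta)d$. Then both excesses are below $2\eta d$, and $|D\setminus P'|<\eta d$. So $P$ has fewer than $\eta d$ backward steps, and $|D|$ exceeds the number of rows met by $D$ by less than $3\eta d$. Call an edge of $D$ a *repeat* if the preceding edge of $P$ is faulty and lies in the same row. There are fewer than $3\eta d$ repeats.

We take a union bound over the sets $D$. Since $w(P)\le0$,
$$p^{|D|}\le p^{|D|}\tau_0^{\,w(P)}\le\lambda_0^d\,a^{|P|-|D|}\,b^{|D|}.$$
Cut $P$ after each faulty edge. Describe a segment without backward steps only by the position of its faulty edge. These descriptions have total weight $2b/(1-a)^2=1$, of which the repeat accounts for $b=2/9$. Describe all other segments in full. Those with $l$ backward steps have total weight at most $C^{l+1}$.

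Give every backward step and every repeat an extra factor $\vartheta$, small enough that the total weight of a segment is at most $8/9$. The first segment and the final sound stretch have bounded total weight. There are at least $d/2$ segments, so the probability is at most
$$Cd\,\lambda_0^d\,\vartheta^{-4\eta d}\,(8/9)^{d/2}.$$
Choose $\eta$ with $\vartheta^{-4\eta}(8/9)^{1/2}<1$. Since $\lambda=\lambda_0(1+O(p))$, this bound is $o(\lambda^d)$ for small $p$. ∎
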